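# Augmented Lagrangian Limit Points under Generalized Orthogonality Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Zhang, Chu and Liao introduced an approximate augmented Lagrangian method (EPALMAL) for nonconvex and nonsmooth problems with linear and generalized orthogonality constraints. Their main theorem states that, under their standing assumptions, the limit points of a bounded sequence of iterates are Karush–Kuhn–Tucker (KKT) points. We give a short proof of this theorem from the definitions. It uses only part of their assumptions: the nonsmooth terms are proper, lower semicontinuous and bounded below, their subgradients are bounded on bounded sets, the coupling term is $C^1$, and the coefficient matrix of the second variable has full row rank. The stationarity conditions are triangular, so the multipliers converge one after another along a subsequence, and one matrix identity replaces the computation of tangent and normal spaces. We also prove the closedness of the subdifferentials, which the original argument uses without checking convergence of the function values.

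**Keywords** Generalized orthogonality constraints · Augmented Lagrangian scheme · Limiting subdifferential · KKT point

## 1 Introduction

The subject of this paper is the problem

$$\begin{aligned}\min_{X,Y}\ &\phi(X,Y):=f(X)+g(Y)+h(X,Y)\\ \text{s.t. }&AX+BY=C,\qquad X^TMX=I_q,\end{aligned}\tag{1}$$

with variables $X\in\mathbb R^{n\times q}$ and $Y\in\mathbb R^{m\times q}$. The data are $A\in\mathbb R^{l\times n}$, $C\in\mathbb R^{l\times q}$, a matrix $B\in\mathbb R^{l\times m}$ of full row rank, and a symmetric matrix $M\in\mathbb R^{n\times n}$, which may be singular. The function $h$ is continuously differentiable, while $f$ and $g$ may be nonconvex and nonsmooth.

Smooth minimization subject to $X^TX=I_q$ is a classical special case, which can be treated by moving along curves that preserve the constraint [7,12]. For $\ell_1$-regularized objectives, Chen *et al.* [4] used the safeguarded augmented Lagrangian framework of Andreani *et al.* [1]. Zhu *et al.* [14] extended this approach to problem (1) with positive semi-definite $M$. Their main result [14, Theorem 1] says that, under the assumptions recalled in Subsection 2.1, every limit point of a bounded EPALMAL sequence is a KKT point.

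Later analyses concern neighboring problems. Deng and Peng [6] treated a convex nonsmooth term on a compact manifold. They bound the multipliers by normalizing them and contradicting a constraint qualification. De Marchi *et al.* [5] allowed lower semicontinuous objectives. Their stationarity result assumes a feasible limit point and convergence of the function values, and a further regularity condition leads to the KKT conditions.

The arguments closest to ours deduce feasibility from bounded multipliers. Xu *et al.* [13] did this for a convex Lipschitz term, where an exact proximal step makes the multiplier a subgradient. Kanzow and Krüger [8, Theorem 3.4] did it for a locally Lipschitz objective, assuming that the primal and dual iterates have a joint limit point. Birgin *et al.* [3] did it for smooth problems on manifolds under a constraint qualification. We adopt this order of reasoning. Controlling a multiplier through the optimality condition of one block is likewise a known device from nonconvex ADMM [9,11].

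Our contribution is to reduce the whole of [14, Theorem 1] to forward substitution in a triangular system and two elementary lemmas. The proof needs no manifold structure, no constraint qualification to be verified, and no normalization of multipliers. Every step is proved below.

### 1.1 Notations

Matrix spaces carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm $\|\cdot\|$. The largest absolute value of an entry is written $\|\cdot\|_\infty$. We put

$$\mathscr M:=\{G\in\mathbb R^{n\times q}\mid G^TMG=I_q\},$$

and let $\delta_{\mathscr M}$ equal $0$ on $\mathscr M$ and $+\infty$ elsewhere.

Let $F$ be a proper lower semicontinuous function on a Euclidean space, finite at $x$. The Fréchet subdifferential $\hat\partial F(x)$ consists of those $u$ for which

$$F(y)\ge F(x)+\langle u,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.$$

The limiting subdifferential $\partial F(x)$ consists of all limits of sequences $u^j\in\hat\partial F(x^j)$ with $x^j\to x$ and $F(x^j)\to F(x)$. Both sets are empty where $F=+\infty$.

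### 1.2 Organization

Section 2 contains the assumptions and the two lemmas. Section 3 recalls the method, states the theorem and compares the proof with earlier ones. Section 4 concludes, and Appendices A–C contain the proofs.

## 2 Assumptions and Preliminaries

### 2.1 Basic Assumptions

Throughout, $B$ has full row rank and $M$ is symmetric. The objective is subject to the following conditions.

**Assumption 1**

*(i) The functions $f$ and $g$ are proper, lower semicontinuous and bounded below, and $h$ is $C^1$.*

*(ii) The mappings $\partial f$ and $\partial g$ take bounded sets to bounded sets.*

These conditions are contained in items (i) and (iv) of [14, Assumption 1]. That paper also assumes a lower bound on $h$, Lipschitz conditions on $\nabla h$, the Kurdyka–Łojasiewicz property of $\phi$, and $M\succeq0$. We use none of these.

### 2.2 Preliminaries on the Limiting Subdifferential

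One standard calculus rule is needed (see [10, Exercise 8.8 and Proposition 10.5]). If $\Psi(z)=H(z)+\sum_{i=1}^pF_i(z_i)$, where $H$ is $C^1$ and each $F_i$ is proper and lower semicontinuous, then

$$\partial\Psi(z)\subseteq\nabla H(z)+\partial F_1(z_1)\times\cdots\times\partial F_p(z_p).\tag{2}$$

For Fréchet subgradients, this follows by varying one block at a time. It passes to limiting subgradients because, when $z^j\to z$ and $\Psi(z^j)\to\Psi(z)<\infty$, lower semicontinuity forces $F_i(z_i^j)\to F_i(z_i)$ for each $i$.

**Lemma 1** *Let $F$ be a proper lower semicontinuous function on a Euclidean space. If $F$ is bounded below and $\partial F$ takes bounded sets to bounded sets, then $F$ is finite and continuous, and the graph of $\partial F$ is closed.*

*Proof* See Appendix A.

This fact is known; compare [10, Theorem 9.13]. We prove it directly by touching $F$ with a cone, a device from the theory of viscosity solutions [2].

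*Remark 1* The proof in [14] invokes closedness of $\partial f$ and $\partial g$ without checking that the function values converge. Some argument is required here, as stressed in [5]. For example, let $F(x)=0$ for $x\le0$ and $F(x)=e^{-x}$ for $x>0$. Then $F$ is lower semicontinuous and $F'(x)\to-1$ as $x\downarrow0$, but $\partial F(0)=[0,\infty)$. Lemma 1 shows that Assumption 1 excludes such behavior.

### 2.3 Preliminaries on the Generalized Orthogonality Constraints

The following identity is all that we need to know about $\partial\delta_{\mathscr M}$.

**Lemma 2** *If $G\in\mathscr M$ and $N\in\partial\delta_{\mathscr M}(G)$, then*

$$N=MGN^TG.\tag{3}$$

*Proof* See Appendix B.

For $M=I$, equation (3) is the familiar first-order condition on the Stiefel manifold [7,12]. The use of skew-symmetric matrices to generate curves in the constraint set also comes from that literature; see [12].

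## 3 Augmented Lagrangian Scheme and Convergence Analysis

### 3.1 Augmented Lagrangian Scheme

The method of [14] moves the orthogonality constraint to a copy $G$ of $X$:

$$\min_{X,Y,G}\ \phi(X,Y)+\delta_{\mathscr M}(G)\quad\text{s.t.}\quad R_1:=AX+BY-C=0,\quad R_2:=X-G=0.\tag{4}$$

The augmented Lagrangian of (4) is

$$\tilde L_\rho(X,Y,G;\Lambda)=\phi(X,Y)+\delta_{\mathscr M}(G)+\sum_{i=1}^2\Big(\langle\Lambda_i,R_i\rangle+\frac\rho2\|R_i\|^2\Big).$$

We write $R_i^k$ for the value of $R_i$ at $(X^k,Y^k,G^k)$.

---

**Algorithm 1** (EPALMAL, [14, Algorithm 2])

Choose $\varepsilon_k\downarrow0$, $\tau\in[0,1)$, $\mu>1$, $\rho_0>0$, bounded boxes $\mathscr B_i=\{\Lambda_i\mid\bar\Lambda_{i,\min}\le\Lambda_i\le\bar\Lambda_{i,\max}\}$ for $i=1,2$, and initial values $(X^0,Y^0,G^0)$ and $\bar\Lambda^0$. Repeat the following for $k=1,2,\dots$

**Step 1.** Find $(X^k,Y^k,G^k)$ with $G^k\in\mathscr M$ for which some

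$$E^k\in\partial\tilde L_{\rho_{k-1}}(X^k,Y^k,G^k;\bar\Lambda^{k-1})\quad\text{satisfies}\quad\|E^k\|_\infty\le\varepsilon_{k-1}.\tag{5}$$

**Step 2.** For $i=1,2$, put $\Lambda_i^k=\bar\Lambda_i^{k-1}+\rho_{k-1}R_i^k$, and project $\Lambda_i^k$ onto $\mathscr B_i$ to obtain $\bar\Lambda_i^k$.

**Step 3.** Put $\rho_k=\rho_{k-1}$ if $\|R_i^k\|_\infty\le\tau\|R_i^{k-1}\|_\infty$ for both $i=1,2$. Otherwise put $\rho_k=\mu\rho_{k-1}$.

---

*Remark 2* In [14], both the function and the tolerance in (5) are divided by $\rho_{k-1}$, which gives the same condition. The convergence theorem concerns any infinite sequence satisfying Steps 1–3. The analysis of a particular solver for Step 1 [14, Proposition 1] is a separate result, which we neither use nor reprove.

### 3.2 Convergence Analysis

A point $(X,Y,G)$ is a *KKT point of* (4) if $G\in\mathscr M$, $R_1=R_2=0$, and

$$\begin{aligned}w+\nabla_Yh(X,Y)+B^T\Lambda_1&=0,\\ v+\nabla_Xh(X,Y)+A^T\Lambda_1+\Lambda_2&=0,\\ -\Lambda_2+2MG\Lambda_3&=0\end{aligned}\tag{6}$$

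for some $v\in\partial f(X)$, $w\in\partial g(Y)$, $\Lambda_1\in\mathbb R^{l\times q}$, $\Lambda_2\in\mathbb R^{n\times q}$ and symmetric $\Lambda_3\in\mathbb R^{q\times q}$.

A feasible point $(X,Y)$ of (1) is a *KKT point of* (1) if the first two equations in (6) hold with $2MX\Lambda_3$ in place of $\Lambda_2$. These are conditions (12) and (13) of [14], with the first two rows interchanged.

**Theorem 1** *Let $B$ have full row rank, let $M$ be symmetric, and let Assumption 1 hold. If $(X^*,Y^*,G^*)$ is a limit point of a sequence $\{(X^k,Y^k,G^k)\}$ produced by Algorithm 1, then it is a KKT point of (4), and $(X^*,Y^*)$ is a KKT point of (1). In particular, every bounded sequence of iterates has a subsequence converging to a KKT point.*

*Proof* See Appendix C.

Since its hypotheses are among those of [14, Theorem 1], Theorem 1 contains that result in full.

*Remark 3* The proof is simpler than the earlier ones in three respects.

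1. *No tangent or normal space is computed.* In [14], these spaces are parametrized through a singular value decomposition of $MX$, an orthogonal complement and a pseudo-inverse. Here one differentiation gives the polynomial identity (3), which survives limits and displays $\Lambda_3$ explicitly. No sequence $\Lambda_3^k$ has to be constructed or bounded.

2. *The multipliers are read off row by row.* In [14], they are recovered from the left inverse of a $3\times3$ block matrix that varies with $k$. The arguments of [3,6] use a constraint qualification and a proof by contradiction. The bound in [8, Theorem 3.7] requires a constraint qualification at a point already known to be feasible. Here only the constant matrix $BB^T$ is inverted.

3. *The stationarity conditions are passed to the limit once.* In [6,14], feasibility needs a separate limit of these conditions divided by the penalty parameter. Here, as in [3,8,13], it follows from Steps 2 and 3 once the multipliers are under control.

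## 4 Conclusions

Under Assumption 1 and the rank condition on $B$, the KKT property of EPALMAL limit points follows from the triangular form of the stationarity conditions. Lemma 1 keeps the limits of the subgradients in the subdifferentials, and identity (3) supplies the symmetric multiplier. The argument is the same for singular and nonsingular $M$.

## Appendix A Proof of Lemma 1

*Proof* Fix $x_0$ with $F(x_0)<\infty$ and a radius $r>0$, and put $d=F(x_0)-\inf F$. Choose $\kappa>1$ larger than the norm of every subgradient of $F$ at points within distance $2r+d$ of $x_0$.

Let $\|x-x_0\|\le r$. The function $F+\kappa\|\cdot-x\|$ is proper, lower semicontinuous and coercive, so it has a minimizer $p$. Comparison with its value at $x_0$ gives $\kappa\|p-x\|\le d+\kappa r$, whence $\|p-x_0\|\le2r+d$.

If $p\ne x$, then $\|\cdot-x\|$ is differentiable at $p$, and minimality gives $\kappa(x-p)/\|x-p\|\in\hat\partial F(p)\subseteq\partial F(p)$. This vector has norm $\kappa$, contrary to the choice of $\kappa$. Hence $p=x$, that is,

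$$F(x)\le F(y)+\kappa\|y-x\|\quad\text{for all }y.$$

Thus $F$ is finite and $\kappa$-Lipschitz on the ball of radius $r$ about $x_0$. Since $r$ is arbitrary, $F$ is continuous. The condition $F(x^j)\to F(x)$ in the definition of $\partial F$ is then automatic, so the graph of $\partial F$ is the closure of the graph of $\hat\partial F$. ∎

## Appendix B Proof of Lemma 2

*Proof* Identity (3) is preserved under limits of $(G,N)$, so we may assume $N\in\hat\partial\delta_{\mathscr M}(G)$. For a skew-symmetric $W\in\mathbb R^{n\times n}$, the curve $Z(t)=e^{tWM}G$ stays in $\mathscr M$, because

$$\frac{d}{dt}\,Z^TMZ=Z^TM(W^T+W)MZ=0.$$

The definition of $\hat\partial$ therefore gives $\langle N,Z(t)-G\rangle\le o(|t|)$. Letting $t\to0$ from both sides, we obtain

$$0=\langle N,WMG\rangle=\langle NG^TM,W\rangle.$$

A matrix orthogonal to all skew-symmetric matrices is symmetric, so $NG^TM=MGN^T$. Multiplying on the right by $G$ gives (3). ∎

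## Appendix C Proof of Theorem 1

*Proof* By (2), (5) and Step 2, there are $v^k\in\partial f(X^k)$, $w^k\in\partial g(Y^k)$ and $N^k\in\partial\delta_{\mathscr M}(G^k)$ such that the $Y$-, $X$- and $G$-blocks of $E^k$ are, respectively,

$$\begin{aligned}w^k+\nabla_Yh(X^k,Y^k)+B^T\Lambda_1^k&\longrightarrow0,\\ v^k+\nabla_Xh(X^k,Y^k)+A^T\Lambda_1^k+\Lambda_2^k&\longrightarrow0,\\ -\Lambda_2^k+N^k&\longrightarrow0.\end{aligned}\tag{7}$$

By Assumption 1 (ii), there is a subsequence along which

$$(X^k,Y^k,G^k,v^k,w^k)\to(X^*,Y^*,G^*,v^*,w^*).$$

All limits below are taken along it. We have $G^*\in\mathscr M$ since $\mathscr M$ is closed, and Lemma 1 gives $v^*\in\partial f(X^*)$ and $w^*\in\partial g(Y^*)$.

*Stationarity.* Read (7) from top to bottom. By the first row, $B^T\Lambda_1^k$ converges, and multiplication by $(BB^T)^{-1}B$ shows that $\Lambda_1^k$ has a limit $\Lambda_1^*$. By the second row, $\Lambda_2^k$ has a limit $\Lambda_2^*$. These limits satisfy the first two equations of (6). By the third row, $N^k\to\Lambda_2^*$, so Lemma 2 gives in the limit

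$$\Lambda_2^*=2MG^*\Lambda_3^*,\qquad\text{where }\Lambda_3^*:=\tfrac12(\Lambda_2^*)^TG^*.$$

This is the third equation of (6). Multiplying it on the left by $\tfrac12(G^*)^T$ gives $(\Lambda_3^*)^T=\Lambda_3^*$.

*Feasibility.* If the algorithm increases the penalty parameter only finitely often, then $R_1^k$ and $R_2^k$ tend to zero geometrically by Step 3. Otherwise $\rho_{k-1}\to\infty$, and Step 2 gives

$$R_i^k=\frac{\Lambda_i^k-\bar\Lambda_i^{k-1}}{\rho_{k-1}}\to0,\qquad i=1,2,$$

because $\Lambda_i^k$ converges and the box $\mathscr B_i$ is bounded. In both cases $AX^*+BY^*=C$ and $X^*=G^*$.

Thus $(X^*,Y^*,G^*)$ is a KKT point of (4). Since $X^*=G^*\in\mathscr M$ and $\Lambda_2^*=2MX^*\Lambda_3^*$, the pair $(X^*,Y^*)$ is a KKT point of (1). ∎
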